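\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition,qed=$\square$]{example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Po}{P_{\mathrm o}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Thr}{\mathcal{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Realizable Motility Maps under Asymmetric Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When friction is described by a Finsler metric, the motility map from a crawler's shape velocity to its body velocity is positively homogeneous but need not be linear. We ask which such maps can be built, to arbitrary accuracy, from a given kind of foot. We allow any number of feet and ideal transmissions, and we assume at least two shape variables and a strongly convex friction potential with Lipschitz force.

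For planar mechanisms, we show that copies of a foot with norm $F$ approximate every continuous positively homogeneous map if and only if $F$ is asymmetric and $F(s)^2+F(-s)^2$ is not a quadratic form. The usual model with separate forward and backward drag coefficients fails this test. Its motility maps obey a sharp inequality that bounds their entire nonlinearity by the nonreciprocal curvature. For such blocks on a line, with constant gearing and free to face either way, we determine exactly which maps can be approximated at each friction ratio. For a convex map of two shape velocities, the required ratio is an explicit total variation, and it is infinite only for the support function of a triangle.
\end{abstract}

\section{Introduction}

In drag-dominated locomotion, the motility map gives the body velocity that results from each shape velocity. Under linear drag this map is linear. \citet{HSR} recently extended the theory to contacts such as scales and claws, whose resistance is a Finsler norm of the sliding velocity. The motility map then becomes nonlinear, and its even part, which they call the \emph{nonreciprocal curvature}, lets a back-and-forth stroke produce net motion.

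Their construction runs from a mechanism to its map. Here we ask the inverse question: \emph{given one kind of foot, which motility maps can be built from it?} The answer bears on two tasks that they propose:
\begin{enumerate}
\item Designing feet, where one needs to know whether a better linkage can make up for a simpler foot.
\item Fitting models to data, where one needs to know which functions can occur, and how much is lost by keeping only a linear term and the nonreciprocal curvature.
\end{enumerate}

The answer depends on a simple test. Fasten two feet back to back, and ask whether the pair has linear drag. If it does, and a single foot is asymmetric, we call the friction a \emph{ratchet law}. Of the two asymmetric planar examples in \citet{HSR}, the one formed from two half-ellipses is a ratchet law and the trilateral one is not. Calling a map \emph{realizable} if mechanisms approximate it uniformly, we prove the following for systems with at least two shape variables:
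\begin{enumerate}
\item Under ratchet laws, the odd part of the motility map differs from a classical linear map by at most $\eps$ times the nonreciprocal curvature, in the symmetrized drag norm. For a backward-to-forward friction ratio $\kappa>1$, the constant is $\eps=(\kappa-1)/(\kappa+1)$, and it is optimal (Theorem~\ref{thm:ratchet}).
\item In the plane, every asymmetric law that is not a ratchet law is universal. It realizes every continuous positively homogeneous map, including any prescribed dependence on shape. No other law is universal (Theorem~\ref{thm:plane}).
\item For ratchet blocks on a line, with constant gearing and either orientation allowed, the maps realizable at a given friction ratio are characterized by one inequality comparing each gait with its reverse (Theorem~\ref{thm:line}).
\item If such a map is the support function of a planar convex body, the threshold ratio is given by a total variation formula (Theorem~\ref{thm:convex}). A regular pentagon requires the ratio $1+\sqrt5$. Triangles are the only bodies for which no finite ratio suffices.
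\end{enumerate}

Throughout, friction potentials are strongly convex and have Lipschitz gradients. The constructions use arbitrarily many feet and arbitrarily high gear ratios, and they ignore collisions between feet. The obstructions hold even with all of this freedom.

\subsection*{Related work}

The description of locomotion by a connection goes back to \citet{SW}. \citet{GND} computed the displacements of one-dimensional crawlers on directional surfaces, including the viscous law used for our blocks. The closest work is \citet{HSR}, from which we take the model, the nonreciprocal curvature, and the basic examples. That paper suggests, in an appendix, that the motility map can be any convex positively homogeneous function. It also exhibits a saddle-shaped map, and it observes a small trilateral residual when fitting its three-block systems. Our results show when convex maps occur, and they bound that residual. We know of no earlier characterization of the motility maps available from a Finsler friction law.

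Realization questions have a long history elsewhere, for example for connections \citep{NR} and elasticity tensors \citep{MC}. Theorem~\ref{thm:plane} resembles the theorem of \citet{LLPS} that an activation function is universal exactly when it is not a polynomial. \citet{SM} proved universality for networks of resistors, diodes, and amplifiers, which also minimize dissipation. Those networks have many freely equilibrating internal nodes. Our mechanisms equilibrate only their body velocity, and their diode-like contacts turn out not to be universal.

The proofs use several borrowed ideas. Small, rapid oscillations prescribe a derivative, as in \citet{Nash}. Density is proved by annihilating measures, as in \citet{Cybenko}, and by the raising and lowering operators of $SL(2,\R)$ \citep{Bargmann}. The link between total variation and convex hulls of step functions is standard in approximation theory \citep{Barron}. For blocks with a common orientation and friction ratio, the motility map is an expectile in the sense of \citet{NP}, whose convexity is known \citep{BKMR}. The quantity in Theorem~\ref{thm:convex} is a measure of asymmetry of the kind surveyed by \citet{Grunbaum}, though we have not found this particular one in the literature.

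\section{A Review of Sub-Finslerian Locomotion}

\subsection{Local physics}

A contact with Finsler norm $F$ that slides at velocity $s$ dissipates power $F(s)^2$. It feels the force $-p(s)$, where $p=\nabla P$ and $P=F^2/2$.

\begin{definition}[Friction law]
A \emph{friction law} is a strongly convex function $P$, positively homogeneous of degree two, with Lipschitz gradient. Its even and odd parts are
\[
\Pe(s)=\tfrac12\bigl(P(s)+P(-s)\bigr),\qquad \Po(s)=\tfrac12\bigl(P(s)-P(-s)\bigr).
\]
The law is \emph{asymmetric} if $\Po\neq0$. An asymmetric law is a \emph{ratchet law} if $\Pe$ is a quadratic form. The \emph{asymmetry} of a ratchet law is the least $\eps$ for which both functions $\eps\Pe\pm\Po$ are convex.
\end{definition}

Strong convexity of $P$ implies that the asymmetry is less than one.

\begin{example}
A foot with forward, backward, and lateral coefficients $c^+\neq c^-$ and $c_y$ has
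\[
2\Pe=\tfrac12(c^++c^-)s_1^2+c_ys_2^2,\qquad 2\Po=\tfrac12(c^+-c^-)s_1|s_1|.
\]
This is a ratchet law with asymmetry $|c^--c^+|/(c^-+c^+)$. Dropping $s_2$ gives the law of a block on a line.
\end{example}

\begin{example}\label{ex:trilateral}
In polar coordinates, the trilateral norm is $F=r(9+\sin3\theta)$. It is asymmetric, and $2\Pe=r^2(163-\cos6\theta)/2$ is not a quadratic form.
\end{example}

\subsection{Kinematics and motility}

The shape $\alpha$ ranges over a closed box $\Omega\subset\R^d$ with $d\geq2$, and $v=\dot\alpha$ is the shape velocity. We identify the plane with $\C$ and write the body velocity as $\xi=(u,\omega)\in\C\times\R$.

A \emph{planar mechanism} is a finite collection of identical point feet. Foot $j$ has a position $y_j(\alpha)\in\C$ and a unit complex heading $\rho_j(\alpha)$ in the body frame. These are arbitrary smooth functions, except that at no shape may all the positions coincide. In body coordinates, the foot slides at
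\[
s_j=u+i\omega y_j+dy_j(v)
\]
and feels the force $-p_{\rho_j}(s_j)$, where $p_\rho(s)=\rho\,p(\bar\rho s)$. The system potential and the motility map are\footnote{\citet{HSR} display the system metric as a sum of norms, but add squared norms in their worked examples. We follow the examples, so that minimization is equivalent to the balance of viscous forces.}
\[
\Pi(\xi,v)=\sum_jP(\bar\rho_js_j),\qquad B(\alpha,v)=\arg\min_\xi\Pi(\xi,v).
\]
The vector $-\nabla_\xi\Pi$ is the net force and moment. If $\Pi(\cdot,v)$ is $\mu$-strongly convex, then any trial velocity $\xi$ satisfies
\begin{equation}\label{eq:residual}
|B(\alpha,v)-\xi|\leq\mu^{-1}|\nabla_\xi\Pi(\xi,v)|.
\end{equation}

Suppressing $\alpha$, we write $B=N+R$, where
\[
N(v)=\tfrac12\bigl(B(v)+B(-v)\bigr),\qquad R(v)=\tfrac12\bigl(B(v)-B(-v)\bigr)
\]
are the nonreciprocal curvature and the \emph{reciprocal part}. The words even, odd, and linear, when applied to a map, always refer to its dependence on $v$.

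\begin{definition}[Realizable map]
A \emph{candidate map} is a continuous map $\Omega\times\R^d\to\C\times\R$ that is positively homogeneous of degree one in $v$. It is \emph{realizable} with $P$ if it is a uniform limit on $\Omega\times S^{d-1}$ of motility maps of planar mechanisms whose feet obey $P$.
\end{definition}

\section{Ratchet Mechanisms}

The even and odd parts of a candidate map can be chosen independently. Ratchet friction couples them. To state the coupling, replace the law at every contact by its even part. The resulting system has linear drag, and so has a classical motility map $A$. Let $M$ be the position block of its drag matrix, and put $\|\xi\|_M^2=\xi^TM\xi$.

\begin{theorem}\label{thm:ratchet}
Fix a shape of any system whose contact velocities are linear in $(\xi,v)$. Suppose that each contact obeys either linear drag or a ratchet law of asymmetry at most $\eps<1$, and that $M$ is positive definite. Then
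\begin{equation}\label{eq:ratchet}
\|R(v)-Av\|_M\leq\eps\,\|N(v)\|_M\qquad\text{for all }v.
\end{equation}
The constant $\eps$ cannot be reduced.
\end{theorem}

\begin{proof}
Split $\Pi=\Pi_{\mathrm e}+\Pi_{\mathrm o}$ into parts that are even and odd in the pair $(\xi,v)$. Then $\nabla_\xi\Pi_{\mathrm e}=M(\xi-Av)$, and $E=\nabla_\xi\Pi_{\mathrm o}$ satisfies $E(-\xi,-v)=E(\xi,v)$. The force balances at $v$ and $-v$ are therefore
\begin{align*}
M\bigl(B(v)-Av\bigr)+E\bigl(B(v),v\bigr)&=0,\\
M\bigl(B(-v)+Av\bigr)+E\bigl(-B(-v),v\bigr)&=0.
\end{align*}
Subtracting gives
\begin{equation}\label{eq:subtract}
2M\bigl(R(v)-Av\bigr)=E\bigl(-B(-v),v\bigr)-E\bigl(B(v),v\bigr).
\end{equation}
Convexity survives sums and linear substitutions, so $\eps\Pi_{\mathrm e}\pm\Pi_{\mathrm o}$ are convex. The Lipschitz gradient field $E(\cdot,v)$ thus has, almost everywhere, a symmetric derivative lying between $-\eps M$ and $\eps M$. It is consequently $\eps$-Lipschitz from $\|\cdot\|_M$ to $\|\cdot\|_{M^{-1}}$. The two body velocities on the right of \eqref{eq:subtract} differ by $2N(v)$, which proves \eqref{eq:ratchet}. Example~\ref{ex:two} shows that the constant is optimal.
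\end{proof}

In particular, wherever the nonreciprocal curvature vanishes, the system moves exactly as its linear counterpart does. The theorem also gives an error bound for the approximation $B\approx\bar B+N$ underlying the gait analysis of \citet{HSR}. Their term $\bar B$ is the least-squares linear fit to $B$ on the unit sphere, and hence to $R$, so it fits $R$ at least as well as $A$ does. In the norm $\|\cdot\|_M$, the root-mean-square error is thus at most $\eps$ times the root-mean-square of $N$.

\begin{example}\label{ex:two}
Take two blocks on a line, of sizes $c$ and $1-c$. Let each have forward and backward coefficients equal to its size times $1-\eps$ and $1+\eps$. If they slide at $\xi+v$ and $\xi$, then $A=-c$, and force balance gives
\[
B(\pm1)\mp A=\frac{2\eps c(1-c)}{1\pm\eps(1-2c)},\qquad \frac{R(1)-A}{N(1)}=-\eps(1-2c).
\]
The last ratio tends to $-\eps$ as $c\to0$.
\end{example}

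The matrix $M$ may degenerate along a sequence of mechanisms, but part of the constraint survives in every limit.

\begin{corollary}\label{cor:odd}
If an odd candidate map $B$ is realizable with a ratchet law, then at each shape there is a nonzero $\lambda\in\R^3$ for which $\lambda\cdot B$ is linear.
\end{corollary}

\begin{proof}
Take motility maps $B_n\to B$, so that $N_n\to0$ and $R_n\to B$. Let $\lambda_n$ be a unit eigenvector of $M_n$ for its largest eigenvalue. Dividing \eqref{eq:ratchet} by the square root of that eigenvalue gives $|\lambda_n\cdot(R_n(v)-A_nv)|\leq\eps|N_n(v)|$. Along a subsequence $\lambda_n\to\lambda$, and $\lambda\cdot B$ is then a uniform limit of linear functions on the sphere.
\end{proof}

\section{Universal Friction Laws}

A symmetric law can produce only odd maps, and a ratchet law is limited by Corollary~\ref{cor:odd}. We now show that these are the only obstacles to universality.

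\begin{theorem}\label{thm:plane}
Let $P$ be a planar friction law and let $d\geq2$.
\begin{enumerate}
\item[(a)] If $P$ is asymmetric and $\Pe$ is not quadratic, every candidate map is realizable.
\item[(b)] If $P$ is symmetric and not quadratic, the realizable maps are exactly the odd candidates.
\item[(c)] If $P$ is an anisotropic quadratic form, they are exactly the linear candidates.
\item[(d)] If $P$ is a ratchet law, every even candidate is realizable. If in addition $\Pe$ is anisotropic, so is every sum of a linear and an even candidate. For every ratchet law, some odd candidates are not realizable.
\end{enumerate}
Thus $P$ realizes every candidate map if and only if it is asymmetric and is not a ratchet law.
\end{theorem}

\subsection{Thrust from rapidly moving feet}

Suppose that a few feet are geared to slide much faster than the body moves. They can exert a substantial force while adding little to the resistance against body motion. To keep them near the body, we drive them periodically and spread their phases over the torus $\mathbb T^2=\R^2/\mathbb Z^2$.

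\begin{definition}[Thrust]
Given a smooth $Y:\mathbb T^2\to\C$, a smooth unit heading $\rho$ on $\mathbb T^2$, and a linear map $L:\R^d\to\R^2$, the associated \emph{thrust} is
\[
T(v)=\int_{\mathbb T^2}p_{\rho(\phi)}\bigl(dY_\phi(Lv)\bigr)\,d\phi.
\]
We write $\Thr_d$ for the closure of the finite sums of thrusts, in the uniform norm on $S^{d-1}$.
\end{definition}

Lemma~\ref{lem:thrust} in Appendix~\ref{app:thrust} shows that $\Thr_d$ is a complex vector space. Among the continuous positively homogeneous maps $\R^d\to\C$, it contains
\begin{enumerate}
\item all even maps, if $\Po\neq0$;
\item all odd maps, if $\Pe$ is not quadratic;
\item all linear maps, if $\Pe$ is an anisotropic quadratic form.
\end{enumerate}

\subsection{Assembling the mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Symmetric laws give odd maps and quadratic laws give linear maps, and both properties pass to limits. For the last claim in (d), write $v_1+iv_2=re^{i\theta}$ and apply Corollary~\ref{cor:odd} to $r(\cos3\theta,\sin3\theta,\cos5\theta)$.

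Now let $B^*=(u,\omega)$ be a candidate that the theorem claims to be realizable. Under this body velocity, the two \emph{sites} $\pm1\in\C$ slide at $s_\pm=u\pm i\omega$. In each case of the theorem, $s_\pm(\alpha,\cdot)\in\Thr_d$ for every $\alpha$. The average of $P(\bar\rho s)$ over all headings is $c|s|^2/2$ for some $c>0$, so the average of $p_\rho(s)$ is $cs$.

Fix $\delta>0$. Uniform continuity and a partition of unity on $\Omega$ provide, for each site, finitely many thrusts $T_l$ and smooth functions $\chi_l\geq0$ such that
\begin{equation}\label{eq:cancel}
\Bigl|c\,s_\pm(\alpha,v)+\sum_l\chi_l(\alpha)T_l(v)\Bigr|\leq\delta\qquad\text{on }\Omega\times S^{d-1}.
\end{equation}
For a large integer $n$, fix $n^3$ feet at each site, with equally spaced headings. For each thrust $T_l$ of that site, with data $(Y_l,\rho_l,L_l)$, add $n^2$ moving feet. These are indexed by $\phi\in(n^{-1}\mathbb Z/\mathbb Z)^2$ and have positions and headings
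\[
\pm1+\frac1n\chi_l(\alpha)\,Y_l(\phi+n^2L_l\alpha)\qquad\text{and}\qquad\rho_l(\phi+n^2L_l\alpha).
\]

We evaluate the forces at the trial velocity $\xi=B^*(\alpha,v)$, with all errors uniform on $\Omega\times S^{d-1}$. A moving foot slides at $n\chi_l\,dY_l(L_lv)+\bigO(1)$. Since $p$ is Lipschitz and positively homogeneous, the drag on this foot is $n\chi_l\,p_{\rho_l}(dY_l(L_lv))+\bigO(1)$, up to the common minus sign. Summing over $\phi$ gives a Riemann sum of a Lipschitz function on a shifted grid. The moving feet for $T_l$ therefore contribute
\[
n^3\chi_l(\alpha)T_l(v)+\bigO(n^2).
\]
Their moment about the site is $\bigO(n^2)$, because each force is $\bigO(n)$ and each lever arm is $\bigO(1/n)$. The fixed feet contribute $n^3cs_\pm+\bigO(1)$, with no moment about the site. By \eqref{eq:cancel},
\[
|\nabla_\xi\Pi(B^*,v)|\leq4\delta n^3+\bigO(n^2).
\]

Let $P$ be $\mu$-strongly convex. Since $|u+i\omega|^2+|u-i\omega|^2=2|\xi|^2$, the fixed feet alone make $\Pi(\cdot,v)$ strongly convex with constant $2\mu n^3$. Estimate \eqref{eq:residual} gives $|B-B^*|\leq2\delta/\mu+\bigO(1/n)$. Choosing $\delta$ small and then $n$ large completes the proof.
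\end{proof}

\begin{example}
The trilateral foot of Example~\ref{ex:trilateral} is universal. In particular, for $d=2$ it realizes the map with $u=r\cos3\theta$ and $\omega=0$. This map has zero linear fit and zero nonreciprocal curvature, and box and elliptical gaits produce no displacement under it. An equilateral triangular gait with sides of length $\ell$ in the directions $0$ and $\pm2\pi/3$ nevertheless advances by $3\ell$, and its reverse retreats by $3\ell$.
\end{example}

\section{Ratchet Blocks on a Line}

For planar ratchets, Theorem~\ref{thm:plane} does not identify the whole realizable set. For blocks on a line we can identify it at every friction ratio.

Let block $j$ slide at $\xi-b_j\cdot v$, where $\xi\in\R$ and the \emph{gearing} $b_j\in\R^d$ is constant. Write its forward and backward coefficients as $c_j(1-\eps_j)$ and $c_j(1+\eps_j)$, with $c_j>0$. The sign of $\eps_j$ records which way the block faces. After scaling so that $\sum_jc_j=1$, force balance reads
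\begin{equation}\label{eq:line}
B(v)-Av=\sum_jc_j\eps_j\,|B(v)-b_j\cdot v|,\qquad Av=\sum_jc_j\,b_j\cdot v.
\end{equation}

\begin{definition}[$\eps$-realizable map]
Let $0<\eps<1$. A continuous positively homogeneous map $B:\R^d\to\R$ is \emph{$\eps$-realizable} if it is a uniform limit on $S^{d-1}$ of motility maps of such systems with all $|\eps_j|\leq\eps$. Equivalently, the two coefficients of each block differ by a factor of at most $\kappa=(1+\eps)/(1-\eps)$.
\end{definition}

\subsection{Reversing a gait}

A gait is a closed Lipschitz curve $\gamma$ in the shape space, and $\bar\gamma$ is the same curve traversed backwards. Any proposed map $B$ predicts the quantities
\[
\Delta(\gamma)=\oint B(\dot\gamma)\,dt,\qquad \Lambda_b(\gamma)=\oint|B(\dot\gamma)-b\cdot\dot\gamma|\,dt.
\]
The first is the net displacement. The second is the total distance traveled by a marker with gearing $b$.

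\begin{theorem}\label{thm:line}
Let $0<\eps<1$. A continuous positively homogeneous map $B:\R^d\to\R$ is $\eps$-realizable if and only if every gait satisfies
\begin{equation}\label{eq:gait}
|\Delta(\gamma)-\Delta(\bar\gamma)|\leq\eps\sup_{b\in\R^d}|\Lambda_b(\gamma)-\Lambda_b(\bar\gamma)|.
\end{equation}
\end{theorem}

\begin{proof}
Let $H_b$ be the odd part of $v\mapsto|B(v)-b\cdot v|$. Let $\mathcal C_\eps$ be the uniform closure, on the sphere, of the convex set of finite sums
\[
a\cdot v+\sum_j\sigma_jH_{b_j}(v),\qquad a,b_j\in\R^d,\quad\sum_j|\sigma_j|\leq\eps.
\]
We first show that
\begin{equation}\label{eq:hull}
B\text{ is $\eps$-realizable}\iff R\in\mathcal C_\eps.
\end{equation}
For the forward implication, take the odd part of \eqref{eq:line} for an approximating system. Changing a map by at most $\delta$ changes $R$ and every $H_b$ by at most $\delta$, so $R\in\mathcal C_\eps$.

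Conversely, let $R$ be within $\delta$ of one of the finite sums. By adding a canceling pair of terms, we may assume $\sum_j|\sigma_j|=\eps$. Take blocks with gearings $b_j$, sizes $|\sigma_j|/\eps$, and $\eps_j=\eps\sgn\sigma_j$. At the trial velocity $\xi=B(v)$, their total drag is
\[
B(v)-Av-\sum_j\sigma_j|B(v)-b_j\cdot v|.
\]
This is within $\delta$ of a function $G$ that is the sum of a linear and a continuous even function. An extra block of size $1/n$, gearing $nb$, and signed asymmetry $\pm\eps$ adds
\[
-b\cdot v\mp\eps|b\cdot v|+\bigO(1/n).
\]
As $n\to\infty$, pairs of extra blocks supply any linear function, or any real multiple of $|b\cdot v|$. By Lemma~\ref{lem:dense}, finitely many pairs cancel $G$ to within $\delta+\bigO(1/n)$. The total drag increases in $\xi$ with slope at least $1-\eps$. By \eqref{eq:residual}, the resulting motility map is within $2\delta/(1-\eps)+\bigO(1/n)$ of $B$. This proves \eqref{eq:hull}.

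The two differences in \eqref{eq:gait} equal $2\oint R(\dot\gamma)\,dt$ and $2\oint H_b(\dot\gamma)\,dt$, and linear functions integrate to zero around a gait. Hence $R\in\mathcal C_\eps$ implies \eqref{eq:gait}.

If $R\notin\mathcal C_\eps$, the Hahn--Banach theorem gives a signed measure $\nu$ on $S^{d-1}$ with
\[
\int v\,d\nu=0,\qquad\int R\,d\nu>\eps\sup_b\Bigl|\int H_b\,d\nu\Bigr|.
\]
All these integrands are odd. We may therefore replace $\nu=\nu_+-\nu_-$ by the sum of $\nu_+$ and the antipodal image of $\nu_-$, and normalize it to a probability measure. Choose a measurable $\dot\gamma:[0,1]\to S^{d-1}$ with this distribution. Its mean is zero, so its primitive is a closed curve. Scaled to fit in the shape space, this curve violates \eqref{eq:gait}.
\end{proof}

A sum of a linear and an even function makes the left side of \eqref{eq:gait} vanish. All the scalar linear-conical maps of \citet{HSR}, bowls and saddles alike, are therefore realizable with arbitrarily weak ratchets. Only the nonlinear part of $R$ places a demand on the friction ratio.

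\begin{example}\label{ex:three}
Take three identical forward-facing blocks of asymmetry $\eps$, with their two spacings as shape variables. Let $v^1,v^2,v^3$ be the shape velocities that advance one block at unit speed relative to the other two. They sum to zero, so following each for unit time is a triangular gait. Example~\ref{ex:two} with $c=1/3$ gives
\[
\Delta(\gamma)=\frac{4\eps}{3+\eps},\qquad\Delta(\bar\gamma)=\frac{4\eps}{3-\eps}.
\]
At friction ratio $4$ these are $2/3$ and $1$. Both scale linearly with the gait, so the orientation of a gait affects its displacement already at first order in amplitude.
\end{example}

\subsection{Convex motility maps}

If all blocks face forwards, then $B$ is convex. Indeed, its epigraph is the set where the concave function $\xi-Av-\sum_jc_j\eps_j|\xi-b_j\cdot v|$ is nonnegative. A convex map is the support function $B(v)=\max_{x\in K}x\cdot v$ of a compact convex set $K$. We now ask which sets $K$ occur when $d=2$, continuing to let blocks face either way. Points and segments give linear-plus-even maps, so we assume that $K$ is a \emph{convex body}, meaning that it has interior points.

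Let $v_\theta=(\cos\theta,\sin\theta)$. Then $N(v_\theta)>0$ is half the width of $K$ in that direction. For $a\in\R^2$, define
\[
S_a(\theta)=\frac{R(v_\theta)-a\cdot v_\theta}{N(v_\theta)}.
\]
This is the offset between $a$ and the midline of the two supporting lines normal to $v_\theta$, measured in half-widths. It is Lipschitz in $\theta$, is affine in $a$, and satisfies $S_a(\theta+\pi)=-S_a(\theta)$. Writing $\TV$ for total variation around the circle, set
\[
\tau(K)=\frac14\min_{a\in\R^2}\TV(S_a).
\]
The minimum exists because $\TV(S_a)$ is finite, convex in $a$, and at least $4\max|S_a|$.

\begin{theorem}\label{thm:convex}
Let $K\subset\R^2$ be a convex body and let $0<\eps<1$. The support function of $K$ is $\eps$-realizable if and only if $\tau(K)\leq\eps$. Moreover $0\leq\tau(K)\leq1$, with $\tau(K)=0$ exactly for centrally symmetric bodies and $\tau(K)=1$ exactly for triangles.
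\end{theorem}

\begin{proof}
Let $\sat t=\max(-1,\min(t,1))$. On the unit circle,
\[
H_b=\tfrac12\bigl(|N+NS_b|-|N-NS_b|\bigr)=N\sat S_b.
\]
Convexity enters through Lemma~\ref{lem:variation} in Appendix~\ref{app:convex}, which gives $\TV(\sat S_b)\leq4$ for every $b$.

Suppose $B$ is $\eps$-realizable. Dividing by $N$ in \eqref{eq:hull}, we obtain points $a_n$ and functions $g_n$ with
\[
S_{a_n}-g_n\to0\text{ uniformly},\qquad|g_n|\leq\eps,\qquad\TV(g_n)\leq4\eps.
\]
The $a_n$ are bounded, so a subsequence converges to some $a$. Total variation is lower semicontinuous under uniform limits, and hence $\TV(S_a)\leq4\eps$.

Conversely, suppose $\TV(S_a)\leq4\eps$. Since $S_a$ changes sign under a half turn,
\[
S_a(\theta)=\frac14\int_0^{2\pi}S_a'(\phi)\,\sgn\sin(\theta-\phi)\,d\phi.
\]
Put $b_n(\phi)=-nv_{\phi+\pi/2}$. Then $\sat S_{b_n(\phi)}(\theta)=\sgn\sin(\theta-\phi)$ except where $|\sin(\theta-\phi)|=\bigO(1/n)$. As $S_a'$ is bounded,
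\[
a\cdot v+\frac14\int_0^{2\pi}S_a'(\phi)\,H_{b_n(\phi)}(v)\,d\phi\longrightarrow R(v)
\]
uniformly on the circle. The left side belongs to $\mathcal C_\eps$, so \eqref{eq:hull} shows that $B$ is $\eps$-realizable.

Finally, $\tau(K)=0$ means that $R$ is linear, which is equivalent to central symmetry. For $a\in K$ we have $|S_a|\leq1$, so Lemma~\ref{lem:variation} gives $\tau(K)\leq1$. Lemma~\ref{lem:triangle} settles the case of equality.
\end{proof}

\begin{example}
If $K$ has a nontrivial rotational symmetry about the origin, convexity in $a$ lets us take $a=0$. The convex map $B=r(9+\sin3\theta)$ has $S_0=\frac19\sin3\theta$. It has $\tau=1/3$ and so requires a friction ratio of exactly $2$.

For a regular $k$-gon with $k$ odd and a vertex in direction $0$, we have $S_0=\tan\frac{\pi}{2k}\tan\bigl(\frac{\pi}{2k}-\theta\bigr)$ on $[0,\pi/k]$. There are $2k$ such monotone pieces, so
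\[
\tau=k\tan^2\frac{\pi}{2k}.
\]
For the pentagon, $\tau=5-2\sqrt5$ and the least ratio is $1+\sqrt5$. The map $\max(0,v_1,v_2)$ is the support function of a triangle, so it is not realizable at any finite ratio.
\end{example}

\begin{example}
In Example~\ref{ex:three}, the three vectors $v^j$ sum to zero and have equal values of $N$, and each has $(R(v^j)-Av^j)/N(v^j)=-\eps/3$. The values of $S_a$ in their directions therefore sum to $-\eps$ for every $a$. Inequality \eqref{eq:threepoint} in Appendix~\ref{app:convex} gives $\tau\geq\eps$, and Theorem~\ref{thm:convex} gives $\tau\leq\eps$. Measured by $\tau$, the trilateral residual of three identical blocks is thus as large as their friction ratio permits. No number of blocks with a fixed smaller ratio can realize their map.
\end{example}

\section{Conclusion}

Whether a foot can be made to produce every motility map is decided by its asymmetry and by the drag of a back-to-back pair. If that pair has linear drag, the nonreciprocal curvature controls all of the nonlinearity, and a model made of a linear and an even term has a guaranteed accuracy. If it does not, and the foot is asymmetric, then no constraint that survives uniform limits holds beyond continuity and positive homogeneity.

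Two questions remain. We have found the exact realizable set for ratchets on a line, but not for planar ratchets that can turn. Our constructions also rely on rapidly sliding feet, which dissipate a great deal of power. It would be useful to know which maps remain available when the gear ratios or the number of feet are bounded.

\appendix

\section{The Space of Thrusts}\label{app:thrust}

In this appendix, a homogeneous function is a continuous complex-valued function that is positively homogeneous of degree one. Convergence is uniform on the unit sphere. On $\C$ we use the harmonics $e_k(re^{i\theta})=re^{ik\theta}$. By Fej\'er's theorem, those with even $k$ span a dense subspace of the even homogeneous functions, and likewise for odd $k$.

\begin{lemma}\label{lem:dense}
The functions $e_k\circ L$, with $L:\R^d\to\C$ linear and $k$ even, span a dense subspace of the even homogeneous functions on $\R^d$. The same holds with odd in place of even. The functions $|b\cdot v|$ also span a dense subspace of the even homogeneous functions.
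\end{lemma}

\begin{proof}
Suppose a measure $\nu$ on $S^{d-1}$ annihilates $g\circ L$ for every $L$ and every homogeneous $g$ on $\R^2$. Take $g(s_1,s_2)=s_1e^{is_2/s_1}$ for $s_1>0$ and $g=0$ otherwise, and take $Lv=(v_0\cdot v,b\cdot v)$. Then
\[
\int_{v_0\cdot v>0}\exp\Bigl(i\,b\cdot\frac{v}{v_0\cdot v}\Bigr)(v_0\cdot v)\,d\nu(v)=0\qquad\text{for all }b.
\]
The map $v\mapsto v/(v_0\cdot v)$ is a homeomorphism of the open hemisphere onto a hyperplane. By uniqueness of Fourier transforms, $\nu$ vanishes on every open hemisphere, so $\nu=0$. The functions $g\circ L$ therefore span a dense subspace. Taking even or odd parts and approximating $g$ by harmonics proves the first two claims.

The last claim is classical. It follows from the first and the planar identity
\[
\int_0^{2\pi}|v_\psi\cdot v|\,e^{2ik\psi}\,d\psi=\frac{4(-1)^{k+1}}{4k^2-1}\,e_{2k}(v).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:thrust}
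The set $\Thr_d$ is a complex vector space. It contains all even homogeneous functions if $\Po\neq0$, all odd ones if $\Pe$ is not quadratic, and all real-linear maps $\R^d\to\C$ if $\Pe$ is an anisotropic quadratic form.
\end{lemma}

\begin{proof}
For a nonzero $\zeta\in\C$, replacing $(Y,\rho)$ by $(\zeta Y,\zeta\rho/|\zeta|)$ multiplies a thrust by $\zeta$. Thus $\Thr_d$ is a closed complex vector space. The definition also shows that $g\circ L\in\Thr_d$ whenever $g\in\Thr_2$ and $L:\R^d\to\R^2$ is linear. By Lemma~\ref{lem:dense}, it suffices to find the appropriate harmonics in $\Thr_2$.

Take $L$ to be the identity, and choose $Y$ so that $dY$ is the identity on an open disc $U\subset\mathbb T^2$. Choose smooth headings that equal $1$ outside $U$ and converge pointwise to $e^{i\psi}$ inside it. Subtract the thrust with constant heading $1$, pass to the limit, and divide by the area of $U$. This shows that $p_{e^{i\psi}}-p\in\Thr_2$.

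Write $P(re^{i\theta})=r^2f(\theta)$, and let $f_k$ be the Fourier coefficients of $f$. Then
\[
p_{e^{i\psi}}(re^{i\theta})=re^{i\theta}(2f+if')(\theta-\psi).
\]
For each $k\geq1$, the space $\Thr_2$ therefore contains
\begin{equation}\label{eq:seed}
\frac1{2\pi}\int_0^{2\pi}e^{-ik\psi}\bigl(p_{e^{i\psi}}-p\bigr)\,d\psi=(2+k)\,\overline{f_k}\,e_{1-k}.
\end{equation}

Suppose that $e_m\in\Thr_2$. Substituting $\bar z$ for $z$ gives $e_{-m}\in\Thr_2$. For any $\eta\in\C$, the space also contains
\[
\frac{d}{dt}\Big|_{t=0}e_m(z+t\eta\bar z)=\frac{1+m}{2}\,\eta\,e_{m-2}(z)+\frac{1-m}{2}\,\bar\eta\,e_{m+2}(z),
\]
because the difference quotients converge uniformly on the circle. Using $\eta=1$ and $\eta=i$ separates the two terms. Hence $e_{m-2}\in\Thr_2$ if $m\neq-1$, and $e_{m+2}\in\Thr_2$ if $m\neq1$. It follows that one even index generates all even indices, and one odd index other than $\pm1$ generates all odd indices.

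If $\Po\neq0$, then $f_k\neq0$ for some odd $k\geq1$, and \eqref{eq:seed} supplies an even index. If $\Pe$ is not quadratic, then $f_k\neq0$ for some even $k\geq4$, which supplies an odd index at most $-3$. If $\Pe$ is an anisotropic quadratic form, then $f_2\neq0$, which supplies $e_{-1}(z)=\bar z$. Composing this with the maps $L$ gives every linear map.
\end{proof}

\section{Total Variation for Convex Bodies}\label{app:convex}

Let $x(\theta)$ be the point of $K$ that maximizes $x\cdot v_\theta$. It is unique for all but countably many $\theta$, and it is continuous if $K$ is strictly convex. Fix $b\in\R^2$ and put
\[
h=(x(\theta)-b)\cdot v_\theta,\qquad\tilde h=(b-x(\theta+\pi))\cdot v_\theta.
\]
Then $w=h+\tilde h>0$ is the width and $S_b=(h-\tilde h)/w$. The gradient of a support function is the maximizing point. Where both points are unique, we may therefore differentiate $h$ and $\tilde h$ with those points held fixed, which gives
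\begin{equation}\label{eq:derivative}
S_b'(\theta)=\frac{2(h'\tilde h-h\tilde h')}{w^2}=\frac{2\det\bigl(x(\theta)-b,\;x(\theta+\pi)-b\bigr)}{w^2}.
\end{equation}
This is an affine function of $b$ that vanishes exactly on the line through $x(\theta)$ and $x(\theta+\pi)$.

\begin{lemma}\label{lem:variation}
For every planar convex body and every $b\in\R^2$, we have $\TV(\sat S_b)\leq4$.
\end{lemma}

\begin{proof}
By approximation and lower semicontinuity, we may assume that $K$ is strictly convex, so that $S_b$ is continuously differentiable.

First suppose that $b$ is not an interior point. The directions with $S_b\leq-1$ are those with $B(v)\leq b\cdot v$. They are the unit vectors of a nonzero closed convex cone, which contains no line because $w>0$. They thus form one closed arc, possibly a point, and $S_b\geq1$ holds on the opposite arc. On the two remaining arcs, $h$ and $\tilde h$ are positive. A zero of \eqref{eq:derivative} there would place $b$ on the open chord between $x(\theta)$ and $x(\theta+\pi)$, and so in the interior of $K$. Hence $S_b$ is monotone on both arcs, and $\TV(\sat S_b)=4$.

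For $b\in K$ we have $\sat S_b=S_b$. An interior point is a convex combination of two boundary points, and $\TV(S_b)$ is convex in $b$. The bound therefore extends to the interior.
\end{proof}

\begin{lemma}\label{lem:triangle}
A planar convex body has $\tau(K)=1$ if and only if it is a triangle.
\end{lemma}

\begin{proof}
Three directions $\theta_1,\theta_2,\theta_3$ that positively span the plane alternate with their opposites around the circle. Sampling $S_a$ at these six directions gives
\begin{equation}\label{eq:threepoint}
\TV(S_a)\geq2\sum_{j<k}|S_a(\theta_j)+S_a(\theta_k)|\geq4\,|S_a(\theta_1)+S_a(\theta_2)+S_a(\theta_3)|.
\end{equation}
For the outer normals of a triangle, $S_a(\theta_j)=2t_j-1$, where the $t_j$ are the barycentric coordinates of $a$. These values sum to $-1$, so $\tau=1$.

Conversely, suppose $\tau(K)=1$. By Lemma~\ref{lem:variation}, $\int|S_a'|\,d\theta=4$ for every $a\in K$. Applying this to two points $a,\tilde a\in K$ and their midpoint shows that $S_a'S_{\tilde a}'\geq0$ almost everywhere. Let the pair range over a countable dense set. By \eqref{eq:derivative}, for almost every $\theta$ the line through $x(\theta)$ and $x(\theta+\pi)$ misses the interior of $K$. These two extreme points are then the ends of an edge whose length is at least the minimal width. There are only finitely many such edges. The support function of $K$ agrees almost everywhere, and hence everywhere, with that of the convex hull of their ends. Thus $K$ is a polygon.

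Let its exterior angles be $\beta_1,\dots,\beta_k\in(0,\pi)$, which sum to $2\pi$. The set of $\theta$ for which $x(\theta)$ and $x(\theta+\pi)$ are the vertices $j$ and $j+1$, in either order, has measure $2(\beta_j+\beta_{j+1}-\pi)_+$. Almost every $\theta$ lies in one of these sets, so
\[
\sum_j(\beta_j+\beta_{j+1}-\pi)_+=\pi.
\]
Two disjoint edges cannot both contribute, since their four angles would sum to more than $2\pi$. If $k\geq4$, any three edges include two disjoint ones. The sum then consists of a single term $\beta_j+\beta_{j+1}-\pi$, or of two adjacent terms with total $\beta_{j-1}+2\beta_j+\beta_{j+1}-2\pi$. Either total is less than $\beta_j<\pi$. Hence $k=3$.
\end{proof}

\end{document}
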